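# A Sharp Approximation Threshold for Scaled Small-Gain State-Feedback Design of LPV Systems with Uncertain Varying Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled small-gain test for linear parameter-varying (LPV) systems with uncertain delay is convex for a given controller. For memoryless state-feedback design, it is convexified by tuning scalars. We ask how much of the delay range certified by the test can be recovered by a tractable design. Let $\tau_n$ be the nominal delay, $\mu$ the uncertainty radius and $\mathscr F$ the Shustin–Fridman rate factor. For constant scalings, the answer is the fraction $\theta=\mu\sqrt{\mathscr F}/(\tau_n+\mu\sqrt{\mathscr F})$. A linear matrix inequality (LMI) without tuning recovers this fraction at the same $\mathcal L_2$-gain. Guaranteeing any larger fraction is NP-hard, already for time-invariant plants with a gain constraint. For LPV stabilization with one parameter of unrestricted rate, the hardness persists when arbitrary parameter-independent quadratic Lyapunov–Krasovskii functionals are allowed. An example shows that tuning can lose an unbounded factor.

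## I. Introduction

Delay-dependent analysis usually rests on a Lyapunov–Krasovskii functional (LKF) with several matrix variables. More than one of them multiplies the feedback gain, so the change of variables used for delay-free systems no longer gives an LMI.

Several remedies are in use. The descriptor method introduces slack matrices and restricts them to be multiples of a single matrix [2], [3]. Iterative schemes are used in [4], [5], and a conservative relaxation for LPV systems is given in [6]. Other convex approaches replace the analysis condition by a dual functional [7] or by dynamic integral quadratic constraints [8]. On the complexity side, NP-hardness is known for general bilinear matrix inequalities [9], for state feedback with bounded gain entries [10] and, recently, for unrestricted static output feedback [11], [12]. These hardness results do not cover an unrestricted full-state gain paired with a given LKF test. We know of no approximation guarantee or inapproximability result for that problem.

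Tasoujian, Salavati, Grigoriadis and Franchek [1] treat the nominal delay with an LKF and its perturbation with the scaled small-gain theorem, using the bound of [13]. Their design then searches over two tuning scalars. We ask what part of the delay range certified by their analysis is within reach of tractable synthesis.

The answer is set by their division of the delay. With a constant scaling, one LMI recovers the fraction $\theta$ (Theorem 1). Any larger fraction is NP-hard to guarantee for linear time-invariant (LTI) plants with a gain constraint (Theorem 2). For LPV stabilization with unrestricted parameter rate, richer parameter-independent quadratic functionals do not remove the hardness (Theorem 3). LTI stabilization without a gain constraint is not settled here.

The LMI itself combines two classical ideas: the small-gain reading of LKF conditions [14] and the convexity of state feedback with constant scalings [15]. The main contribution is that its guarantee is optimal. Our combinatorial construction is in the spirit of hardness proofs for low-rank completion [16].

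We write $|x|$ for the Euclidean norm, $|x|_M^2=x^*Mx$ and $\mathrm{He}\,M=M+M^T$. The symbol $\star$ denotes a block determined by symmetry. Projections need not be orthogonal, and $\bar\Pi=I-\Pi$.

Section II states the problem and proves the results. Section III compares the LMI with tuning, and Section IV concludes.

## II. Problem Statement and Main Results

### A. Stability and $\mathcal L_2$-Gain Certificates

Consider
$$
\begin{aligned}
\dot x&=Ax+A_\tau x(t-\tau(t))+B_1w+B_2u,\\
z&=C_1x+C_\tau x(t-\tau(t))+D_{11}w+D_{12}u,\qquad u=K(\rho)x .
\end{aligned}\tag{1}
$$
All matrices depend continuously on a parameter $\rho$ in a compact set, with $|\dot\rho_i|\le\nu_i$. The delay satisfies $|\tau(t)-\tau_n|\le\mu\le\tau_n$. The factor $\mathscr F\in[1,7/4]$ is determined by the bound on $\dot\tau$ [13]. Put
$$
h=\tau_n>0,\qquad k=\mu\sqrt{\mathscr F},\qquad d=h+k,\qquad \theta=k/d .
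$$
Varying $d$ at fixed $\theta$ scales $\tau_n$ and $\mu$ in proportion.

Let $e$ stand for $x(t-\tau_n)-x(t)$ and $v$ for $x(t-\tau(t))-x(t-\tau_n)$. With $g=e+v$, $A_0=A+A_\tau$ and $C_0=C_1+C_\tau$, define
$$
\begin{aligned}
f&=(A_0+B_2K)x+A_\tau g+B_1w,\\
z&=(C_0+D_{12}K)x+C_\tau g+D_{11}w,\\
\Gamma&=|f|^2_{h^2R+k^2S}+|x|_Q^2-|x+e|_Q^2-|e|_R^2-|v|_S^2,\\
\Phi&=x^T\dot Px+2x^TPf+\Gamma+|z|^2-\gamma^2|w|^2 .
\end{aligned}\tag{2}
$$
A **certificate** consists of a continuous gain $K(\rho)$, a continuously differentiable $P(\rho)\succ0$ and constant $Q,R,S\succ0$ such that $\Phi$ is negative definite in $(x,e,v,w)$ for all admissible $(\rho,\dot\rho)$. If $\mu=0$, then $v$ and $S$ are deleted. If the parameter rate is unrestricted, then $P$ is constant.

This is the stability and gain test of [1, Theorem 1], with scaling matrix $\mu^2S$. We keep the scaling constant so that it commutes with the delay operator. To see the equivalence, note that the quadratic form of that test is $\Phi$ with $f$ replaced by a free vector $\tilde f$, plus
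$$
2\big(V_1x+V_2\tilde f+V_3(x+e)\big)^T(f-\tilde f).\tag{3}
$$
Taking $\tilde f=f$ gives $\Phi$. Conversely, the choice $V_1=P$, $V_2=h^2R+k^2S$, $V_3=0$ gives $\Phi-|f-\tilde f|^2_{V_2}$.

A certificate remains valid when $d$ decreases. For fixed $\theta$ and $\gamma$, let $d^*$ be the supremum of the values of $d$ that admit one, with $\sup\emptyset=0$.

### B. State-Feedback Design without Tuning

For $X(\rho)\succ0$, $Y(\rho)$ and a constant $Z\succ0$, put $\mathcal A=A_0X+B_2Y$ and $\mathcal C=C_0X+D_{12}Y$. Consider
$$
\begin{bmatrix}
\mathrm{He}\,\mathcal A-\dot X&A_\tau Z&B_1&d\mathcal A^T&\mathcal C^T\\
\star&-Z&0&dZA_\tau^T&ZC_\tau^T\\
\star&\star&-\gamma^2I&dB_1^T&D_{11}^T\\
\star&\star&\star&-Z&0\\
\star&\star&\star&\star&-I
\end{bmatrix}\prec0\tag{4}
$$
for all admissible $(\rho,\dot\rho)$. Let $d_0$ be the supremum of the feasible $d>0$.

**Theorem 1.** *If (4) holds at $d$, then $K=YX^{-1}$ has a certificate at $d$. If $\theta>0$ and a certificate exists at $d$, then (4) is feasible at $\theta d$. Hence, for $\theta>0$,*
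$$
\theta d^*\le d_0\le d^* .
$$

*Proof.* Put $P=X^{-1}$ and $T=Z^{-1}$. By a Schur complement and a congruence, (4) says that
$$
x^T\dot Px+2x^TPf+d^2|f|_T^2-|g|_T^2+|z|^2-\gamma^2|w|^2\tag{5}
$$
is negative definite in $(x,g,w)$.

Given this, take $Q=0$, $R=T/(1-\theta)$ and, if $\theta>0$, $S=T/\theta$. Then $h^2R+k^2S=d^2T$ and $|g|_T^2\le|e|_R^2+|v|_S^2$. The last inequality is strict if $g=0$ and $(e,v)\ne0$. Thus $\Phi$ is negative definite, and by compactness it stays so for a small $Q\succ0$.

Conversely, set $e=0$ in a certificate and drop $h^2|f|_R^2$. What remains is (5) with $T=S$ and with $k=\theta d$ in place of $d$. ∎

### C. Optimality of the Factor $\theta$

We reduce from the following problem. An *instance* is a list of four-element subsets of $\{1,\dots,n_v\}$. It is *satisfiable* if there are signs $\varsigma_i=\pm1$ summing to zero on every listed subset. This problem is NP-complete: add one common new variable to every clause of one-in-three 3SAT without negations [17, problem LO4].

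Let $m=2n_v+5$, and name the standard basis of $\mathbb R^m$ as $p,q,p_i,q_i,y_1,y_2,y_3$. Put $\mathcal U=\mathrm{span}(p,q)$. Form a list of pairs $(a_j,b_j)$, $j=1,\dots,N$, containing:

- $(p_i,p)$, $(q_i,q)$, $(p_i+q_i,\,p+q)$ and $(p_i+q,\,p+q_i)$ for each $i$;
- $(\sum_{i\in\mathcal S}p_i,\,0)$ for each listed subset $\mathcal S$;
- $(y_l,0)$ for $l=1,2,3$.

In every case $a_j\perp b_j$, $|a_j|\ge1$ and $|a_j|^2+|b_j|^2\le4$. Set $\delta=1/2000$.

**Lemma 1.** *(i) If the instance is satisfiable, there are a projection $\Pi$ onto $\mathcal U$ and numbers $t_j\in[-1,1]$ with $\Pi(a_j-t_jb_j)=0$ for all $j$. Both $\Pi$ and $\bar\Pi$ have norm at most $m$.*

*(ii) Suppose a seminorm satisfies $\|\xi\|\ge|\xi|$ on $\mathcal U$, and each $\mathrm{span}(a_j,b_j)$ contains a vector $n$ with $\|n\|<\delta|n|$. Then the instance is satisfiable.*

*Proof.* For (i), let $\Pi$ fix $p$ and $q$, and set $\Pi p_i=\varsigma_ip$, $\Pi q_i=\varsigma_iq$ and $\Pi y_l=0$. Take $t_j=\varsigma_i$ for the four pairs of variable $i$, and $t_j=0$ otherwise.

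For (ii), perturbing and rescaling lets us assume that each vector has the form $n=a_j-tb_j$, with $t=0$ if $b_j=0$. Then $\|n\|\le10^{-3}(1+|t|)$. Number the four pairs of one variable from 1 to 4. We have
$$
\begin{aligned}
n_3-n_1-n_2&=(t_1-t_3)p+(t_2-t_3)q,\\
n_4-n_1+t_4n_2&=(t_1-t_4)p+(1-t_2t_4)q .
\end{aligned}
$$
Let $\Theta=1+\sum_{l=1}^4|t_l|+|t_2t_4|$ and $\varepsilon=0.003\,\Theta$. All four coefficients on the right have modulus at most $\varepsilon$. Hence $\min(|t_2|,|t_4|)\le1+\varepsilon$, and every $|t_l|\le1+4\varepsilon$. This gives $\Theta\le6+17\varepsilon$, so $\varepsilon<0.02$ and $\Theta<7$. Consequently
$$
|t_1^2-1|\le|t_1||t_1-t_2|+|t_2||t_1-t_4|+\varepsilon<0.1 .
$$
Thus the number $t_1^{(i)}$ of variable $i$ is within $0.1$ of a sign $\varsigma_i$.

For a listed subset,
$$
\sum_{\mathcal S}p_i-\sum_{\mathcal S}n_1^{(i)}=\Big(\sum_{\mathcal S}t_1^{(i)}\Big)p
$$
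has seminorm below $0.1$. The integer $\sum_{\mathcal S}\varsigma_i$ therefore has modulus below $0.5$ and vanishes. ∎

The next lemma turns a projection into a certificate. It uses $Q$ on one component of the state and $R$ on the other.

**Lemma 2.** *Fix $h>0$ and $0\le k<1$. There are constants $\kappa\in(0,1)$ and $c\ge1$, depending only on $h$ and $k$, with the following property. Let $\Pi$ be any projection and put $W=\kappa\Pi^T\Pi+c\bar\Pi^T\bar\Pi$. Suppose $K$ and a constant $P\succ0$ satisfy*
$$
2x^TPf+c|\Pi x|^2+|f|_W^2-|g|^2+|z|^2-\gamma^2|w|^2\le0\tag{6}
$$
*for all $\rho,x,g,w$, strictly when $(x,w)\ne0$. Then $K$ and $P$ extend to a certificate at $(h,k)$.*

*Proof.* Choose $\alpha>1$ and $\kappa$ with $k^2\alpha<\kappa<1$. Choose $M>0$ with $4/M+1/\alpha<1$, and put $c=M(2+h^2+k^2)$. Take
$$
Q=M\Pi^T\Pi,\qquad R=M\bar\Pi^T\bar\Pi,\qquad S=\alpha\Pi^T\Pi+R .
$$
Since $|a|^2-|a+b|^2\le2|a|^2-|b|^2/2$, we get $\Gamma\le c|\Pi x|^2+|f|_W^2-J$, where
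$$
J=\tfrac M2|\Pi e|^2+M|\bar\Pi e|^2+\alpha|\Pi v|^2+M|\bar\Pi v|^2 .
$$
By Cauchy–Schwarz, $|g|^2\le(4/M+1/\alpha)J$. So $J>|g|^2$ whenever $(e,v)\neq0$, and (6) makes $\Phi$ negative definite. Finally, add a small multiple of $I$ to $Q$ and $R$. ∎

We also need the known fact that dynamics do not improve $\mathcal H_\infty$ state feedback [18]. We prove the form used below.

**Lemma 3.** *Let $f=A_0x+B_2u+B_1w$ with $(A_0,B_2)$ stabilizable, and let $\hat z$ be linear in $(x,u,w)$. Suppose stable, strictly proper, real rational responses $x=G_x(s)w$ and $u=G_u(s)w$ satisfy $sx=f$ and give $w\mapsto\hat z$ an $\mathcal H_\infty$ norm below one. Then there are $K$ and $P\succ0$ such that, with $u=Kx$, the form $2x^TPf+|\hat z|^2-|w|^2$ is negative definite.*

*Proof.* Take a joint minimal realization $\dot\zeta=F\zeta+Gw$, $x=H_x\zeta$, $u=H_u\zeta$. The identity $sx=f$ and controllability give
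$$
H_xG=B_1,\qquad H_xF=A_0H_x+B_2H_u .
$$
Append an undriven Hurwitz block $A_0+B_2K_0$, with output matrices $I$ for $x$ and $K_0$ for $u$. This preserves both identities and makes $H_x$ surjective.

The strict bounded real lemma gives $\mathcal P\succ0$ such that $2\zeta^T\mathcal P(F\zeta+Gw)+|\hat z|^2-|w|^2$ is negative definite. Put $P=(H_x\mathcal P^{-1}H_x^T)^{-1}$ and substitute $\zeta=\mathcal P^{-1}H_x^TPx$. Then $H_x\zeta=x$ and $\zeta^T\mathcal P=x^TPH_x$. The claim follows with $Kx=H_u\zeta$. ∎

**Theorem 2.** *Fix $\theta\in[0,1)$ and $0<d_-<d_+$. Consider LTI plants with rational data and $\gamma=1$, for which either (Y) a certificate exists at $d_+$, or (N) none exists at $d_-$.*

1. *If $d_-\le\theta d_+$, feasibility of (4) at $d_-$ decides which case holds.*
2. *If $d_->\theta d_+$, deciding which case holds is NP-hard.*

*In particular, for every fixed $\theta'\in(\theta,1]$, computing a number in $[\theta'd^*,d^*]$ is NP-hard.*

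*Proof.* Part 1 follows from Theorem 1. The last assertion follows from part 2 with $\theta<d_-/d_+<\theta'$.

For part 2, dividing $A,A_\tau,B_1,B_2$ by a positive rational number and multiplying $h,k,P$ by it leaves $\Phi$ unchanged. We may therefore assume $\theta d_+<1<d_-$.

*The plant.* Small rational numbers $\eta,\sigma,\epsilon\in(0,1)$ will be chosen in that order. Put $s_j=2^{-j}\sigma$. The state is $x=(x_0,\dots,x_N)$, with blocks in $\mathbb R^m$. The disturbances are $w_0\in\mathcal U$, $w_*\in\mathbb R$ and $\bar w=(w_1,\dots,w_N)\in\mathbb R^{mN}$. The controls are $u_0\in\mathbb R^m$, scalars $u_1,\dots,u_N$ and $\bar u\in\mathbb R^{mN}$. Define
$$
\begin{aligned}
\dot x_0&=u_0+w_0,\\
\dot x_j&=s_jx_j+\epsilon\,(w_j+a_jw_*/s_j+b_ju_j-x_0/\eta),\\
z&=\big(x(t-\tau(t))-x(t),\ \bar z\big),\qquad \bar z=\sqrt{1-\epsilon^2}\,\bar w+\bar u .
\end{aligned}\tag{7}
$$
The $s_j$ are distinct, so the eigenvector test shows that (7) is controllable from $u_0$.

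*A satisfiable instance gives (Y).* Take $\Pi$ and $n_j=a_j-t_jb_j$ from Lemma 1(i). Apply Lemma 2 at $d_+$ with $\hat\Pi=\mathrm{diag}(\Pi,I)$. The terms $|g|^2$ cancel in (6). It therefore suffices to construct responses as in Lemma 3 for
$$
|\hat z|^2=c|\hat\Pi x|^2+|f|_W^2+|\bar z|^2 .
$$
Let $\beta_j(s)=(s-s_j)/(s+s_j)$, $\beta=\prod_j\beta_j$ and
$$
\ell_j(s)=\Big(\frac{2s_j}{s+s_j}\Big)^2\prod_{l\ne j}\frac{\beta_l(s)}{\beta_l(s_j)} .
$$
Thus $\ell_j(s_j)=1$ and $\ell_j(s_l)=0$ for $l\ne j$. Define
$$
\begin{gathered}
\chi=\sum_j\ell_j\,(w_j+n_jw_*/s_j),\qquad
x_0=\eta\Big(\frac{\beta w_0}{1+\eta s}+\chi\Big),\\
u_0=sx_0-w_0,\qquad u_j=-\frac{t_j\ell_jw_*}{s_j},\qquad
\bar u=-\frac{\sqrt{1-\epsilon^2}}{s+1}\,\bar w,\\
r_j=\frac{a_jw_*}{s_j}+b_ju_j-\frac{x_0}\eta,\qquad
x_j=\frac{\epsilon\,(w_j+r_j)}{s-s_j}.
\end{gathered}
$$
The numerator $w_j+r_j$ vanishes at $s_j$. All state and control responses are therefore stable and strictly proper, and they satisfy $sx=f$.

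At $s=i\omega$, put
$$
\varrho^2=|w|^2-|\bar z|^2=|w_0|^2+|w_*|^2+\frac{1+\epsilon^2\omega^2}{1+\omega^2}|\bar w|^2 .
$$
Then $\varrho$ dominates $|(w_0,\epsilon\bar w)|$, $|w_*|$, $|w|/|s+1|$ and $\epsilon|w|$. Since $|\beta_l(s_j)|\ge1/3$ for $l\ne j$ and $|s\pm s_j|\ge s_j|s+1|$,
$$
|\ell_j|\le\frac{4^N}{|s+1|},\qquad \frac{|s\ell_j|}{s_j}\le\frac{4^N}{|s+1|}.
$$
Let $L=8mN4^N$. Using $\Pi n_j=0$ for the first estimate, we obtain
$$
|\Pi x_0|\le L\eta\varrho,\qquad |s\chi|\le L\varrho,\qquad |r_j|\le L\varrho/s_N .
$$
If $\epsilon\le\eta s_N^2$, it follows that
$$
|x_j|\le2L\eta\varrho,\qquad |sx_j-\epsilon w_j|=|s_jx_j+\epsilon r_j|\le3L\eta\varrho .
$$
Hence $|\hat\Pi x|$ and $|f-f^\circ|$ are both at most $4NL\eta\varrho$, where
$$
f^\circ=\Big(\frac{\eta s\beta}{1+\eta s}\,w_0,\ \epsilon\bar w\Big).
$$
Because $\hat\Pi f^\circ=f^\circ$, we have $|f^\circ|_W\le\sqrt\kappa\,\varrho$. Also $W\preceq2cm^2I$. Therefore
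$$
c|\hat\Pi x|^2+|f|_W^2\le\kappa_1^2\varrho^2,\qquad \kappa_1=\sqrt\kappa+12\sqrt c\,mNL\eta .
$$
Choose $\eta$ so that $\kappa_1<1$. Then $|\hat z|^2\le\big(1-(1-\kappa_1^2)\epsilon^2\big)|w|^2$ at every frequency, as required.

*A certificate at $d_-$ makes the instance satisfiable.* Now let $d=d_-$, $h=(1-\theta)d$ and $k=\theta d$. Any state vector $\zeta$ with $\zeta_0\in\mathcal U$ can be written as $(w_0,\epsilon\bar w)$. Evaluate $\Phi$ at this disturbance, with $w_*=0$ and $x=e=v=0$. This gives
$$
|\zeta|^2_{h^2R+k^2S}\le|\zeta|^2 .
$$
Evaluating instead at $x=0$, $w=0$, $e=(1-\theta)\zeta$ and $v=\theta\zeta$ gives
$$
|\zeta|^2\le|\zeta|_Q^2+d^{-2}|\zeta|^2_{h^2R+k^2S}.
$$
So the norm
$$
\|\xi\|=(1-d^{-2})^{-1/2}\min\{|\zeta|_Q:\zeta_0=\xi\}
$$
dominates $|\xi|$ on $\mathcal U$.

Setting $e=v=0$ and $w=0$ shows that $A_0+B_2K$ is Hurwitz. Take $w_*=1$, all other disturbances zero, and
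$$
x=(s_jI-A_0-B_2K)^{-1}B_1w .
$$
Then $f=s_jx$. Block $j$ of (7) forces $x_0=(\eta/s_j)n$ for some $n\in a_j+\mathbb Rb_j$, and $|n|\ge1$.

Choose $e=-hs_jx$ and $v=0$. The $R$ terms in $\Phi$ cancel. If $h\sigma\le1$, we obtain $hs_j|x|_Q^2\le1$, and hence
$$
\|n\|^2\le\frac{\sigma}{h\eta^2(1-d^{-2})}.
$$
Choose $\sigma$ so that this is below $\delta^2$. Lemma 1(ii) now applies.

Finally, choose $\epsilon=2\alpha/(1+\alpha^2)\le\eta s_N^2$, with $\alpha$ a negative power of two, so that $\sqrt{1-\epsilon^2}$ is rational. All three choices depend only on $m$, $N$ and the fixed constants, and have polynomial bit length. ∎

### D. LPV Stabilization with Arbitrary Quadratic Functionals

In (7), the delay enters through the output, and the proof uses the particular form of $\Phi$. For LPV plants, neither feature is needed.

Consider (1) without $w$ and $z$, and with a constant delay $\tau$. A **common quadratic LKF** is a continuous quadratic form $V$ on $H^1([-\tau,0])$, independent of $\rho$, with two properties:

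- $V(\phi)\ge\alpha|\phi(0)|^2$ for some $\alpha>0$;
- $V$ is nonincreasing along closed-loop solutions for every frozen $\rho$.

**Theorem 3.** *Fix $h>0$ and $0\le k<\tau$. From an instance one can construct, in polynomial time, a plant with rational piecewise-affine dependence on one scalar parameter such that:*

1. *If the instance is satisfiable, a certificate with constant $P$ exists at $(h,k)$.*
2. *Otherwise, no gain $K(\rho)$ admits a common quadratic LKF for the constant delay $\tau$.*

*Proof.* Rescale time so that $k<1<\tau$. On $\mathbb R^m$, take
$$
\dot x=-\sigma x+E(\rho)\big(x(t-\tau(t))-x(t)\big)+B(\rho)u .
$$
Let $\Pi_0$ be the orthogonal projection onto $\mathcal U$, and let $E_{il}$ be the matrix units. The *modes* $(E,B)$ are
$$
\text{(I) }(-\Pi_0,\ I),\qquad
\text{(II) }(\pm\eta E_{il},\ I),\qquad
\text{(III) }(\eta\,a_jy_l^T,\ b_jb_j^T),
$$
over all indices. As $\rho$ increases, $(E,B)$ moves linearly from $(0,0)$ to each mode and back. Between excursions it rests at $(0,0)$ on an interval.

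With $c,\kappa$ from Lemma 2, take $\eta$ of order $1/m$ with $32cm^2\eta^2\le1$. The number $\sigma$ will be a small constant multiple of $\eta^4/m^2$.

*Part 1.* Take $\Pi$ from Lemma 1(i). Put $\lambda=c/(2\kappa\sigma)$, $P=W(\lambda\Pi+\sigma I)$ and $\xi=\lambda\Pi x$. The matrix $P$ is symmetric and positive definite. Completing the square gives
$$
2x^TPf+c|\Pi x|^2+|f|_W^2=|\xi+Eg+Bu|_W^2-|\xi|_W^2-\sigma^2|x|_W^2 .
$$
Thus (6) follows from
$$
|\xi+Eg+Bu|_W^2-|\xi|_W^2\le|g|^2.\tag{8}
$$
In modes I and II, take $u=-\xi$ and note that $|Eg|_W\le|g|$.

In mode III, $Eg=\omega a_j$ with $|\omega|\le\eta|g|$. Put $\pi=\xi^TWb_j$, so that $\xi^TWa_j=t_j\pi$. Let $L=16cm^2$, which is at least $2\max(|a_j|_W^2,|b_j|_W^2)$, and choose $Bu=-\pi b_j/L$. The left side of (8) is at most
$$
2|\omega\pi|-\pi^2/L+L\omega^2\le2L\omega^2\le|g|^2 .
$$
By convexity, each of these gains satisfies (8) throughout its excursion. Interpolate the gains on the resting intervals, and apply Lemma 2.

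*Part 2.* Suppose $K$ and $V$ exist. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the bilinear form and seminorm of $V$. Identify vectors with constant histories, and let $s\in[-\tau,0]$ be the history variable. Constants hidden in $\lesssim$ depend only on $\tau$. We verify the hypotheses of Lemma 1(ii).

For a smooth history $\phi$, put $f=\phi'(0)$ and $g=\phi(-\tau)-\phi(0)$. We claim that
$$
f=F\phi(0)+Eg\quad\Longrightarrow\quad\langle\phi,\phi'\rangle\le0\tag{9}
$$
whenever $(F,E)$ is a convex combination of closed-loop pairs $(-\sigma I+BK,E)$.

Indeed, $V$ is nonincreasing under switching. Under increasingly fast periodic switching, solutions converge to those of the convex combination, uniformly on bounded intervals and with bounded derivatives. The histories therefore converge weakly in $H^1$. Since $V$ is weakly lower semicontinuous, $V(x_t)\le V(\phi)$ in the limit. The condition on $f$ makes the limiting solution $C^1$ and piecewise $C^2$. Differentiating at $t=0$ proves (9).

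*Step 1: a scalar multiplier.* Let $\phi(0)=0$ and $|f|\le(\eta/m)|g|$. Then $f=Eg$ for $E=fg^T/|g|^2$, or for $E=0$ if $g=0$. The absolute entries of this matrix sum to at most $\eta$, so modes II and (9) give $\langle\phi,\phi'\rangle\le0$.

We use the S-lemma [19]: if a real quadratic form $q_1$ is somewhere positive and $q_1\ge0$ implies $q_0\le0$, then $q_0+C^2q_1\le0$ for some $C\ge0$. It extends from finite to arbitrary dimension by compactness of the sets of admissible multipliers. Hence
$$
\langle\phi,\phi'\rangle\le C^2\big(|f|^2-(\eta/m)^2|g|^2\big)\qquad\text{whenever }\phi(0)=0.\tag{10}
$$

*Step 2: polynomial histories.* For $\psi(s)=s$ or $s^2$ and every $\xi\in\mathbb R^m$,
$$
\|\psi\xi\|\lesssim\|\xi\|+C|\xi|.\tag{11}
$$
To prove this, fix a smooth scalar function $\chi$ on $[-\tau,2\tau]$ that vanishes on $[-\tau,0]$ and satisfies $\chi(2\tau+s)=\psi(s)$. Put $\phi_t(s)=(\chi(t+s)-\chi(t))\xi$. By (10),
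$$
\tfrac12\tfrac{d}{dt}\|\phi_t\|^2=\langle\phi_t,\phi_t'\rangle-\dot\chi\,\langle\phi_t,\xi\rangle\le C^2\dot\chi^2|\xi|^2+|\dot\chi|\,\|\xi\|\,\|\phi_t\| .
$$
Thus $M=\max_{0\le t\le2\tau}\|\phi_t\|$ satisfies $M^2\lesssim C^2|\xi|^2+\|\xi\|M$. Since $\phi_{2\tau}=\psi\xi$, this gives (11).

*Step 3: a lower bound on $\mathcal U$.* Since $\tau>1$, there is $\lambda_0>0$ such that $\alpha\le1-\exp(-\alpha\tau)$ for both $\alpha=\lambda_0$ and $\alpha=2\lambda_0$. For $\xi\in\mathcal U$, the history $(\exp(\alpha s)-1)\xi$ satisfies the condition in (9) at some point of excursion I. By Cauchy–Schwarz, $\|\exp(\alpha s)\xi\|\le\|\xi\|$.

Now apply (10) to $\phi=(\exp(\lambda_0s)-1)^2\xi$. Here $f=0$, $\|\phi\|\le4\|\xi\|$ and $\|\phi'\|\le4\lambda_0\|\xi\|$. We obtain
$$
C(\eta/m)|\xi|\lesssim\|\xi\|\qquad(\xi\in\mathcal U).\tag{12}
$$

*Step 4: a small vector for each pair.* Fix $j$. Choose a unit vector $y\in\mathrm{span}(y_1,y_2,y_3)$ satisfying the two linear conditions
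$$
\langle a_j,sy\rangle=\langle b_j,sy\rangle=0 .
$$
Choose $l$ with $|y_l^Ty|\ge1/\sqrt3$, and let $K$ be the gain in the corresponding mode III.

There is a unit vector $n\in\mathrm{span}(a_j,b_j)$ for which $2\sigma n-b_jb_j^TKn$ is a multiple of $a_j$, since this is at most one linear condition and is vacuous if $b_j=0$. By orthogonality of $a_j$ and $b_j$, this multiple is $2\sigma\alpha a_j$ with $|\alpha|\le1$. Put
$$
\phi=n+r,\qquad r=\sigma sn+\omega s^2y .
$$
The condition in (9) becomes
$$
\eta\,y_l^T(\omega\tau^2y-\sigma\tau n)=2\sigma\alpha ,
$$
which has a solution with $|\omega|\lesssim\sigma/\eta$. By the choice of $y$,
$$
0\ge\langle\phi,\phi'\rangle=\sigma\|n\|^2+\langle r,r'\rangle .
$$
Let $\bar y=\max_l\|y_l\|>0$. Estimating $r$ and $r'$ by (11) gives
$$
\|n\|\lesssim(\sqrt\sigma/\eta)\,(\|n\|+\bar y+C).
$$
For the pairs $(y_l,0)$, we have $n=\pm y_l$. If $\sqrt\sigma/\eta$ is small enough, these three inequalities give $\bar y\le C$, so $C>0$. For every pair we then get $\|n\|\lesssim C\sqrt\sigma/\eta$.

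Use (12) to rescale the seminorm so that it dominates $|\cdot|$ on $\mathcal U$. Then $\|n\|\lesssim m\sqrt\sigma/\eta^2$. This is below $\delta$ when $\sigma$ is a small enough constant multiple of $\eta^4/m^2$. By Lemma 1(ii), the instance is satisfiable. ∎

**Remark 1.** The threshold $\theta$ is thus also sharp for LPV stabilization with unrestricted parameter rate. Put $e=(1-\theta)g$ and $v=\theta g$ in a certificate at $d$. By convexity of $|\cdot|_Q^2$, the matrices $Q'=(1-\theta)Q$ and $R'=(1-\theta)^2R+\theta^2S$ give a certificate at $(h,k)=(d,0)$. By Jensen's inequality,
$$
|\phi(0)|_P^2+\int_{-d}^0|\phi(s)|_{Q'}^2\,ds+d\int_{-d}^0(d+s)|\phi'(s)|_{R'}^2\,ds
$$
is then a common quadratic LKF for the delay $d$. Now apply Theorem 3 with $(h,k)=((1-\theta)d_+,\theta d_+)$ and $\tau=d_-$.

**Remark 2.** Take any constant-delay test that is at least as strong as (2) with constant $P$ and $\mu=0$, and that produces a common quadratic LKF. The Wirtinger test and every level of the Bessel–Legendre hierarchy [20], with parameter-independent matrices, are examples. Define its design margin as the supremum of $\bar\tau$ such that, for each delay in $(0,\bar\tau)$, some memoryless scheduled gain passes the test. Theorem 3, with $k=0$ and $h/\tau$ large, shows that this margin is NP-hard to approximate within any constant factor.

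## III. Example Results and Discussions

### A. The Loss Caused by Tuning

For LTI plants, the design in [1, Theorem 2] is congruent to the analysis test with $V_2=\lambda_2V_1$ and $V_3=\lambda_3V_1$ in (3). By Theorem 1, LMI (4) reaches at least the fraction $\theta$ of the range obtained this way. There is no comparable guarantee in the other direction.

Fix $\theta>0$ and $\gamma=2$, and consider the unactuated plant
$$
\dot x_1=\Lambda(w-x_1),\qquad \dot x_2=-2x_2+x_2(t-\tau(t)),\qquad z=x_1 ,
$$
with $\Lambda>0$. For $P=\mathrm{diag}(2/\Lambda,d^2)$ and $T=\mathrm{diag}(\varepsilon,1)$, the form (5) equals
$$
-3x_1^2+4x_1w-4w^2+\varepsilon(d^2f_1^2-g_1^2)-d^2x_2^2-(1-d^2)g_2^2 .
$$
It is negative definite for $0<d<1$ and small $\varepsilon>0$. Thus $d_0\ge1$ for every $\Lambda$.

Suppose the tuned test holds. Put $\alpha_i=(1+\lambda_3)(V_1)_{ii}$ and $\beta_i=\lambda_2(V_1)_{ii}$, and set $e=0$.

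- On the first coordinate, the $x^2$ coefficient gives $\alpha_1>1/(2\Lambda)$. The $(\tilde f,w)$ minor gives $0<\beta_1<8/\Lambda^2$.
- On the second coordinate, the $\tilde f^2$ coefficient gives $\beta_2>k^2S_{22}/2$. The $(x,v)$ minor gives $0<\alpha_2<2S_{22}$.

Consequently
$$
\frac{k^2}{4}<\frac{\lambda_2}{1+\lambda_3}<\frac{16}{\Lambda}.
$$
Every choice of the tuning scalars therefore requires $d<8/(\theta\sqrt\Lambda)$, which tends to zero as $\Lambda\to\infty$.

### B. The Blood Pressure Delay Range

The drug-response model of [1] has delays in $[0,70]$ seconds, an interval covered by $\tau_n=\mu=35$. Then $\theta=1/2$ if $\dot\tau\le1$, and $\theta=\sqrt7/(2+\sqrt7)\approx0.57$ if the delay rate is unknown. For any plant with these proportions, (4) recovers that fraction of the best certifiable range. The hardness results concern the worst case as the dimension grows, so they do not prevent a better design for this particular three-state model.

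## IV. Conclusion

For the scaled small-gain test with constant scaling, memoryless state-feedback design has the approximation threshold $\mu\sqrt{\mathscr F}/(\tau_n+\mu\sqrt{\mathscr F})$. One LMI attains it. Exceeding it is NP-hard, both for LTI plants with a gain constraint and for LPV stabilization with unrestricted parameter rate. In the latter setting, the obstruction extends to all common quadratic LKFs. Whether the same threshold governs LTI stabilization without a gain constraint remains open.
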